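# An Exact Criterion for Linear Adaptive Pricing to Reach the Social Optimum on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential smoothing of locational marginal prices (LMPs) is known to steer price-taking users to the social optimum, even when the dispatch cost is nonsmooth. Tariffs may use other averages, differ between buses, and act on users with a lag. We determine exactly which such rules keep the guarantee. Time is continuous, and each user responds to a linear time-invariant average of its own LMP. The kernels come from a finite family and satisfy bounded variation and moment conditions. Demand converges to the optimum for every convex Lipschitz system cost and all strongly convex users if and only if no LMP pulses, one per kernel, put every price at its trough when their sum peaks. An equivalent frequency-domain condition is given. When the criterion fails, some DC network with two linear-cost generators and smooth scalar users oscillates periodically. As consequences, a moving average always converges if all buses use it, but it can oscillate when mixed with any other nonnegative average. Exponential smoothing loses its guarantee under any delay or first-order lag in the perceived price. For lags, we find the exact share of the real-time LMP that must be passed through to restore it.

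## I. INTRODUCTION

Flexible loads are usually coordinated through prices, because the system operator neither controls them nor knows their costs. This closes a feedback loop: prices move demand, and demand moves the LMPs from which later prices are computed. The loop can be volatile [2]. Whoever designs a tariff knows little about future congestion patterns and demand curves, so it matters which pricing rules work regardless of both.

Li, Wei, Motoki, Jiang and Zhang [1], building on [3], [4], found one such rule. They showed that the update $\dot p\in\partial J(x^*(p))-p$ is asymptotically stable at the social optimum, where $J$ is the nonsmooth cost of a DC optimal power flow (DCOPF) and $x^*(p)$ is the demand. Each bus simply smooths its own LMP exponentially, and no condition links the network to the users.

However, this covers one averaging rule, used at every bus, with users who respond instantly. Retailers may bill on a rolling average, different retailers may use different rules, and measured demand responds late [5]. Other market dynamics have been analyzed one model at a time [2], [6], [7]. To our knowledge, the rules that work on every network have not been characterized. This paper does so for linear time-invariant rules in continuous time, with strongly convex price-taking users and convex Lipschitz system costs. The contributions are as follows.

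1. We give a necessary and sufficient condition for a finite family of rules to reach the optimum in every such system, including systems with constrained multi-period users. It has a time-domain form and a frequency-domain form.
2. Whenever the condition fails, we construct a periodic solution with the ingredients of [1]: a DCOPF with linear costs and smooth scalar users.
3. We apply the criterion to moving averages, mixtures of exponentials, delays and first-order lags. Some of the resulting failures are invisible to small-signal analysis.

The closest mathematical work is in absolute stability theory. Our sufficiency proof adapts the multipliers of O'Shea, Zames and Falb [8], [9], which extend to gradients of convex functions [10]. Multipliers for a loop with two convex functions appear in the analysis of mirror descent [11], and a common multiplier for heterogeneous buses appears in [12]. Duality for multipliers is studied in [13]. Kharitenko and Scherer [14] proved that the discrete-time Zames–Falb test is exact when arbitrarily many copies of one plant are coupled through one gradient nonlinearity. Cyclically symmetric counterexamples are also used in [15]. We borrow the idea of cyclic replication from these two works. Our loop has two unknown nonlinearities, heterogeneous continuous-time dynamics and unbounded gain, and its counterexamples must obey Kirchhoff's laws.

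## II. PROBLEM FORMULATION

### A. Planner's Optimization Problem

There are $n$ users. User $i$ has demand $x_i\in\mathbb R^d$ over $d$ periods and disutility $f_i(x_i)$. Serving $x=(x_1,\dots,x_n)$ costs $J(x)$, and the planner would like to solve

$$\min_x\ \sum_{i=1}^n f_i(x_i)+J(x).\tag{1}$$

**Assumption 1 (Costs).**

- Each $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and $m$-strongly convex for some $m>0$.
- $J:\mathbb R^{nd}\to\mathbb R$ is convex and globally Lipschitz.

Compared with [1], we require strong rather than strict convexity, but we allow nonsmooth users with private constraints across periods. Problem (1) has a unique minimizer $x^\star$. It is characterized by the existence of $p^\star\in\partial J(x^\star)$ with $-p_i^\star\in\partial f_i(x_i^\star)$ for all $i$. The elements of $\partial J(x)$ are the LMP vectors at $x$.

The main example is a *DC network*, with $d=1$. Each line carries its positive susceptance times the angle difference of its ends. The cost $J(x)$ is the least linear generation cost of serving $x$ and any fixed loads within the line and generator limits. Load can be shed, or surplus spilled, at user buses for a fixed penalty per unit. If some demand is feasible, $J$ is then finite, convex and piecewise linear.

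### B. User's Optimization Problem

A user who perceives the price $p_i$ chooses

$$x_i^*(p_i):=\arg\min_{x_i}\ f_i(x_i)+\langle p_i,x_i\rangle .$$

Thus $-p_i\in\partial f_i(x_i^*(p_i))$, and strong convexity gives

$$\langle x_i^*(p)-x_i^*(p'),\,p-p'\rangle\le -m\,|x_i^*(p)-x_i^*(p')|^2.\tag{2}$$

In particular, $x_i^*$ is Lipschitz.

## III. ADAPTIVE PRICE UPDATES WITH MEMORY

The path from the LMP to the perceived price, including averaging, delay and lag, is described by a kernel.

**Definition 1 (Kernel).** A kernel is a right-continuous function $k:\mathbb R\to\mathbb R$ of bounded variation that vanishes on $(-\infty,0)$ and satisfies

$$\int k\,dt=1,\qquad \int t\,|k|\,dt+\int t\,|dk|<\infty .$$

The measure $dk$ includes the atom $k(0)$ at the origin. The frequency response is $K(\omega):=\int k(t)e^{-\mathrm i\omega t}dt$.

Kernels may change sign. Bounded variation gives $|K(\omega)|=O(1/|\omega|)$. It also makes $k*\lambda$ Lipschitz, with derivative $dk*\lambda$, for every bounded $\lambda$. Moreover, $K$ vanishes on no interval, since it is the continuous boundary value of a nonzero analytic function.

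Fix kernels $k_1,\dots,k_q$, and give each user $i$ a type $j(i)\in\{1,\dots,q\}$. The closed loop is

$$p_i=k_{j(i)}*\lambda_i,\qquad x_i(t)=x_i^*(p_i(t)),\qquad \lambda(t)\in\partial J(x(t)).\tag{3}$$

A *solution* is a bounded measurable $\lambda$ on $\mathbb R$ that satisfies the inclusion for almost every $t\ge0$. Its history on $t<0$ is arbitrary. The rule of [1] is the case $q=1$, $k_1(t)=e^{-t}$.

**Lemma 1 (Limits and existence).** *Every uniformly bounded sequence of signals $\lambda^l$ has a subsequence with a weak-star limit $\lambda$, along which the prices and demands converge locally uniformly to the price $p$ and demand $x$ generated by $\lambda$. If $\lambda^l(t)\in\partial J(y^l(t))$ a.e. on an interval and $y^l\to x$ locally uniformly, then $\lambda(t)\in\partial J(x(t))$ a.e. there. Every bounded history extends to a solution.*

*Proof.* A weak-star limit exists by the Banach–Alaoglu theorem. The prices converge pointwise because the kernels are integrable, and locally uniformly because they are equi-Lipschitz. For the inclusion, integrate $J(z)\ge J(y^l)+\langle\lambda^l,z-y^l\rangle$ against nonnegative test functions and pass to the limit, for each rational $z$. For existence, choose an LMP at the current demand at times $0,h,2h,\dots$, hold it until the next such time, and let $h\to0$. ∎

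**Definition 2 (Universal convergence).** The family $k_1,\dots,k_q$ is universally convergent if $x(t)\to x^\star$ for all $n$ and $d$, all costs satisfying Assumption 1, all assignments of types, and all solutions of (3).

In that case $p_i(t)\to p_i^\star$ as well whenever $f_i$ is differentiable near $x_i^\star$.

The obstruction to universal convergence involves only the kernels.

**Definition 3 (Inversion).** A $C^2$ function $u:\mathbb R\to\mathbb R$ that vanishes at $\pm\infty$ *peaks at zero* if $u(0)>0$, $u''(0)<0$, and $u(t)<u(0)$ for all $t\ne0$. An inversion is a tuple of pulses $r_1,\dots,r_q\in C_c^\infty(\mathbb R)$ such that $\sum_j r_j$ and all the functions $-k_j*r_j$ peak at zero.

For one kernel, an inversion is an LMP pulse under which the price is lowest at the instant when the LMP is highest. This is a phase lag of $180^\circ$, with arbitrary waveforms in place of sinusoids.

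**Definition 4 (Multiplier).** A multiplier is a functional

$$\mathcal Mu=c\,u(0)+b\,u'(0)-a\,u''(0)+\int\big(u(0)-u(-\tau)-\tau\mathbf 1_{|\tau|\le1}u'(0)\big)\,\nu(d\tau),\tag{4}$$

where $a,c\ge0$, $b\in\mathbb R$, and $\nu$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,\tau^2)\,d\nu<\infty$. Its *symbol* is its value at $u(t)=e^{\mathrm i\omega t}$:

$$M(\omega)=c+\mathrm ib\omega+a\omega^2+\int\big(1-e^{-\mathrm i\omega\tau}-\mathrm i\omega\tau\mathbf 1_{|\tau|\le1}\big)\,\nu(d\tau).$$

Multipliers form a convex cone. Each is bounded on the space $C_b^2$ of bounded functions with two bounded continuous derivatives. Symbols are continuous, with $\operatorname{Re}M\ge0$ and $|M|=O(1+\omega^2)$.

By the Lévy–Khintchine theorem [16], there is a weakly continuous convolution semigroup of nonnegative measures $\mu_h$, of mass $e^{-hc}$, with

$$\int e^{-\mathrm i\omega\tau}\mu_h(d\tau)=e^{-hM(\omega)},\qquad h\ge0.\tag{5}$$

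When $c=0$, these measures are the laws of a Lévy process.

## IV. EXACT STABILITY ANALYSIS

We state the main result first and then prove it through a series of lemmas.

**Theorem 1 (Exact criterion).** *For kernels $k_1,\dots,k_q$, the following are equivalent.*

*(a) The family is universally convergent.*

*(b) On no DC network with two linear-cost generators and smooth, strongly convex scalar users does (3) have a periodic solution with nonconstant demand.*

*(c) The family has no inversion.*

*(d) There are symbols $M_0\not\equiv0$ and $M_1,\dots,M_q$ such that*

$$M_0(\omega)=K_j(\omega)M_j(\omega)\qquad\text{for all }\omega\in\mathbb R,\ j=1,\dots,q.\tag{6}$$

*If these conditions fail, the periodic solution can be chosen so that the LMP vector is unique at all but finitely many times in each period.*

**Remark 1 (Role of the common numerator).** The multiplier $\mathcal M_0$ is applied to the network, and $\mathcal M_j$ to the users of type $j$. Two rules that are safe separately are safe together exactly when they admit the same $M_0$.

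### A. From an Inversion to an Oscillating Network

We first show that congestion can produce any finite list of LMP patterns, up to a shift and a scaling.

**Lemma 2 (Network realization).** *Let $v_1,\dots,v_N\in\mathbb R^n$, and let $\mathcal X\subset\mathbb R^n$ be bounded and open. For every small $\eta>0$ there is a DC network with two generators such that*

$$J(x)=\mathrm{const}+2\sum_{i=1}^n x_i+\eta\max_l\langle v_l,x\rangle,\qquad x\in\mathcal X .$$

*Proof.* The *core* consists of the $n$ user buses and two generator buses $A$ and $B$, with unit costs $1$ and $2$. For each $l$, add a transit bus with no injection. Join it to the core buses with susceptances

$$w_{lA}=1,\qquad w_{lB}=\frac{1-\eta\sum_i v_{li}}{n+2},\qquad w_{li}=w_{lB}+\eta v_{li}\quad(1\le i\le n).$$

These are positive for small $\eta$, and $\sum_{i=1}^n w_{li}+2w_{lB}=1$.

Let $W_l$ be the total susceptance at transit bus $l$. Its angle is the weighted mean of the core angles. Eliminating it therefore adds a susceptance $w_{li}w_{li'}/W_l$ between any two core buses $i,i'$. Add direct lines so that, after all eliminations, every pair of core buses has the same total susceptance $\beta$. The angle difference between two core buses is then the difference of their net injections divided by $\beta(n+2)$.

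If $A$ generates $g$, the net injections are $g$ at $A$, $-x_i$ at user $i$, and $\sum_i x_i-g$ at $B$. The flow from $A$ to transit bus $l$ is thus a positive multiple of

$$\sum_{i=1}^n w_{li}(g+x_i)+w_{lB}\Big(2g-\sum_{i=1}^n x_i\Big)=g+\eta\langle v_l,x\rangle .$$

Choose the limit of this line so that it reads $|g+\eta\langle v_l,x\rangle|\le\bar g$, with $\bar g$ large. Place a large fixed load at $B$, so that its generator has positive output, and make all other limits slack on $\mathcal X$.

The generation cost is $\mathrm{const}+2\sum_i x_i-g$, which is least at $g=\bar g-\eta\max_l\langle v_l,x\rangle$. By convexity, a penalty larger than every $|2+\eta v_{li}|$ makes shedding and spilling unprofitable on $\mathcal X$. ∎

Next we send the pulses of an inversion around a ring of users. Demand gathers where the price is lowest, and the network answers by placing the LMP peak at the same position.

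**Lemma 3 (Traveling wave).** *If an inversion exists, then (b) fails, with a unique LMP vector at all but finitely many times in each period.*

*Proof. Step 1: a tuning parameter.* The functional $\psi\mapsto\psi'(0)$ on $C_c^\infty$ is not a multiple of $\psi\mapsto(k_1*\psi)'(0)$. Indeed, replacing $\psi$ by $\epsilon\psi(\cdot/\epsilon)$ preserves the first and sends the second to zero as $\epsilon\to0$. So there is a $\psi$ with $\psi'(0)=1$ and $(k_1*\psi)'(0)=0$.

Replace $r_1$ by $r_1+\alpha\psi$, where $|\alpha|\le\alpha_0$. For small $\alpha_0$, each $-k_j*r_j$ still peaks at zero. Also, there are $\delta,\varepsilon>0$ such that $r:=\sum_j r_j$ satisfies

$$r'(0)=\alpha,\qquad r''\le-2\varepsilon\ \text{ on }[-2\delta,2\delta],\qquad r(\tau)\le r(0)-2\varepsilon\ \text{ for }|\tau|\ge\delta .$$

All estimates below are uniform in $\alpha$.

*Step 2: concentrating the demand.* Take $P$ so large that the pulses are supported in $[-P/4,P/4]$. Repeat them with period $P$, keeping the names $r_j$ and $r$. On $[-P/2,P/2]$ this changes $k_j*r_j$ by at most $\|r_j\|_\infty\int_{P/4}^\infty|k_j|$. Define

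$$\xi_j:=\frac{\exp(-\gamma\,k_j*r_j)}{Z_j},\qquad \Psi(\tau):=\sum_j\int_{-P/2}^{P/2}r_j(\tau+u)\,\xi_j(u)\,du,$$

where $Z_j$ makes $\xi_j$ integrate to one over a period.

Taking first $P$ and then $\gamma$ large puts as much of the mass of each $\xi_j$ as we like in any given neighborhood of zero. The derivatives of $r_j$ are bounded independently of $P$, so $\Psi$ is then as close to $r$ in $C_b^2$ as we like. Fix $P$ and $\gamma$ such that

$$\Psi''\le-\varepsilon\ \text{ on }[-2\delta,2\delta],\qquad \Psi(\tau)\le\Psi(0)-\varepsilon\ \text{ for }\delta\le|\tau|\le P/2,\tag{7}$$

and such that $\Psi'(0)$ has the sign of $\alpha$ when $\alpha=\pm\alpha_0$.

*Step 3: the ring.* Let $h=P/N$. Let $\ell_j$ be the step function equal to $r_j(lh)$ on $[lh-h/2,\,lh+h/2)$, for $l\in\mathbb Z$. Create users $(j,i)$ of type $j$, for $i=1,\dots,N$, with demand curve $p\mapsto he^{-\gamma p}/Z_j$.

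Consider the signal $\lambda_{ji}(t)=\ell_j(t-ih)$. For $|t-lh|<h/2$ it equals the vector $v_l:=(r_j(lh-ih))_{j,i}$, where $l$ is taken modulo $N$. It generates the demands

$$x_{ji}(t)=h\,\tilde\xi_j(t-ih),\qquad \tilde\xi_j:=\exp(-\gamma\,k_j*\ell_j)/Z_j .$$

Since $\|\ell_j-r_j\|_\infty=O(h)$ and $k_j$ has bounded variation, both $\tilde\xi_j-\xi_j$ and its derivative are $O(h)$ in $L^\infty$.

We have $\langle v_l,x(t)\rangle=F(t,lh)$, where

$$F(t,\tau):=h\sum_{j,i}r_j(\tau-ih)\,\tilde\xi_j(t-ih).$$

With $\xi_j$ in place of $\tilde\xi_j$, this is a Riemann sum for $\Psi(\tau-t)$. Hence $F(t,\tau)-\Psi(\tau-t)$ is $O(h)$ in $L^\infty$, and so are its derivatives $\partial_\tau$, $\partial_\tau^2$ and $\partial_t\partial_\tau$. By (7), for large $N$ and $|t|\le h/2$:

- $\partial_\tau^2F<0$, and $\partial_t\partial_\tau F>0$ a.e., when $|\tau|\le3\delta/2$;
- $F(t,\tau)<F(t,0)$ when $3\delta/2\le|\tau|\le P/2$.

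*Step 4: closing the loop.* The quantity $[F(h/2,h)-F(h/2,0)]/h$ is continuous in $\alpha$ and equals $\Psi'(0)+O(h)$. We may therefore fix $\alpha$ so that $F(h/2,h)=F(h/2,0)$. The symmetry $F(t+h,\tau+h)=F(t,\tau)$ then gives $F(-h/2,0)=F(-h/2,-h)$.

Because $\partial_t\partial_\tau F>0$, these two equalities imply $F(t,\pm h)<F(t,0)$ for $|t|<h/2$. Concavity in $\tau$ and the second bullet show that $l=0$ is the only maximizer of $\langle v_l,x(t)\rangle$ at those times. By symmetry, $l$ is the only maximizer when $|t-lh|<h/2$. Thus $x$ is nonconstant, and $\lambda(t)$ is the gradient of $\max_l\langle v_l,\cdot\rangle$ at $x(t)$ except at the switching times.

Apply Lemma 2 with $\mathcal X$ containing the orbit. The LMPs become $2+\eta\lambda_{ji}$. Since $\int k_j=1$, the prices undergo the same affine change, and we reparametrize the demand curves accordingly. Outside the compact range of prices that occur, modify each curve $\varphi$ smoothly so that $\varphi'$ lies between two negative constants. Then $f'=-\varphi^{-1}$ defines a smooth, strongly convex disutility with demand $\varphi$. ∎

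### B. From the Absence of Inversions to Multipliers

The next argument combines separation with the idea behind Courrège's representation of functionals that obey a maximum principle [17].

**Lemma 4 (Existence of multipliers).** *Condition (c) implies (d).*

*Proof.* For $u\in C^2$ vanishing at $\pm\infty$ with $u'(0)=0$, put

$$(\mathcal Tu)(\tau):=\frac{u(0)-u(-\tau)}{\min(1,\tau^2)} .$$

This extends continuously to the circle $\mathbb S=\mathbb R\cup\{\infty\}$, with values $-u''(0)/2$ at $0$ and $u(0)$ at $\infty$. The function $u$ peaks at zero exactly when $\mathcal Tu>0$ on $\mathbb S$.

Let $\mathcal Z$ be the space of tuples of pulses that satisfy the $q+1$ constraints $\sum_j r_j'(0)=0$ and $(k_j*r_j)'(0)=0$. By (c), the subspace

$$\Big\{\Big(\mathcal T\sum_j r_j,\ -\mathcal T(k_1*r_1),\ \dots,\ -\mathcal T(k_q*r_q)\Big):(r_j)\in\mathcal Z\Big\}$$

of $C(\mathbb S)^{q+1}$ misses the open cone of strictly positive tuples. By the Hahn–Banach and Riesz theorems, it is annihilated by a tuple of finite nonnegative measures $\sigma_0,\dots,\sigma_q$, not all zero.

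For $j=0,\dots,q$, define $\mathcal M_j$ by

$$c_j=\sigma_j\{\infty\},\qquad a_j=\tfrac12\sigma_j\{0\},\qquad b_j=0,\qquad \nu_j=\frac{\sigma_j}{\min(1,\tau^2)}\ \text{ on }\mathbb R\setminus\{0\}.$$

The functional $\mathcal M_0\sum_j r_j-\sum_j\mathcal M_j(k_j*r_j)$ vanishes on $\mathcal Z$, so it is a linear combination of the $q+1$ constraints. Absorbing the coefficients into $b_0,\dots,b_q$ gives

$$\mathcal M_0u=\mathcal M_j(k_j*u)\qquad\text{for all }u\in C_c^\infty,\ j=1,\dots,q.\tag{8}$$

By Fourier inversion, (8) is equivalent to (6).

Some symbol has a nonzero real part, because some $\sigma_j$ is nonzero. If $M_0\equiv0$, then (6) would force every $M_j\equiv0$, since $K_j$ vanishes on no interval. Hence $M_0\not\equiv0$. ∎

### C. From Multipliers to Convergence

Throughout this subsection we assume (d), and write $(a_j,b_j,c_j,\nu_j)$ for the coefficients of $\mathcal M_j$.

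**Lemma 5 (The newest LMP has the largest weight).** *For every $j\ge1$, $k_j(0)=\sup_t k_j(t)>0$.*

*Proof.* The supremum is positive because $\int k_j=1$. Suppose that $\max(0,k_j(0))<\kappa<\sup k_j$ for some $\kappa$. By right-continuity there is an $\epsilon>0$ such that $k_j<\kappa$ on $(-\infty,\epsilon]$ and $k_j>\kappa$ on some interval of length $\epsilon$.

Let $\rho$ be a smooth probability density supported in $(0,\epsilon)$, and let $w=k_j*\rho$. Then $w\le\kappa$ on $(-\infty,\epsilon]$, $\max w>\kappa$, and $w(\infty)=0$. For $t>\epsilon$, (8) gives

$$\mathcal M_j\,w(t+\cdot)=\mathcal M_0\,\rho(t+\cdot)=-\int\rho(t-\tau)\,\nu_0(d\tau)\le0 .$$

At a maximizer of $w$, every term of (4) on the left is nonnegative, and hence zero. Using the first and the last maximizer gives $c_j=0$ and $\nu_j=0$. Thus $b_jw'\le a_jw''$ on $(\epsilon,\infty)$, and $(a_j,b_j)\ne(0,0)$ because $M_0\not\equiv0$.

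If $a_j=0$, then $w'$ does not change sign on this interval. If $a_j>0$, then $e^{-b_jt/a_j}w'$ is nondecreasing there. Both cases contradict the fact that $w'$ is positive somewhere on the interval and negative later. ∎

Since LMPs jump, we must apply $\mathcal M_0$ to functions that are not $C^2$. For $l=1,2$, let $\mathcal A_l$ be the set of real functions

$$u(t)=\int e^{\mathrm i\omega t}\hat u(\omega)\,d\omega\qquad\text{with}\qquad\int(1+|\omega|)^l|\hat u|\,d\omega<\infty .$$

On $\mathcal A_2$, formula (4) equals $\int M\hat u\,d\omega$. By (6), $|M_0|=O(1+|\omega|)$, so this integral extends $\mathcal M_0$ to $\mathcal A_1$. Convolution with $k_j$ maps $\mathcal A_1$ into $\mathcal A_2$, and (8) holds on $\mathcal A_1$. Moreover,

$$D\in\mathcal A_1,\quad D\ge0=D(0)\quad\Longrightarrow\quad\mathcal M_0(-D)\ge\int D(-\tau)\,\nu_0(d\tau).\tag{9}$$

To see this, note that $|1-e^{-hM_0}|\le h|M_0|$. Dominated convergence and (5) give

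$$\mathcal M_0(-D)=\lim_{h\downarrow0}\frac1h\int D(-\tau)\,\mu_h(d\tau)\ge0 .$$

Apply this to $D-\psi$, where $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $0\le\psi\le D$. It yields $\mathcal M_0(-D)\ge\int\psi(-\tau)\,d\nu_0$, and the supremum over $\psi$ gives (9).

**Lemma 6 (Finite dissipation).** *For a solution of (3), put*

$$\Delta_J(t,t'):=J(x(t))-J(x(t'))-\langle\lambda(t'),x(t)-x(t')\rangle .$$

*For each user $i$, with $j=j(i)$, the following integrals are finite:*

$$\int_1^\infty\big(c_j|x_i-x_i^\star|^2+a_j|\dot x_i|^2\big)\,dt,\qquad \iint|x_i(t)-x_i(t-\tau)|^2\,dt\,\nu_j(d\tau),\qquad \iint\Delta_J(t,t-\tau)\,dt\,\nu_0(d\tau).$$

*The double integrals are over $t\ge1$ and $t-\tau\ge1$.*

*Proof.* Translate the variables and subtract affine functions from the costs, so that $x^\star=0$, $p^\star=0$, and $J$ and all $f_i$ are nonnegative and vanish at zero. This preserves (3) because $\int k_j=1$. The signals $p$ and $x$ are bounded and Lipschitz.

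Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[1,L+1]$ and supported in $[0,L+2]$, whose two transitions have a fixed shape. Below, $O(1)$ means bounded independently of $L$. For signals $y$ and $g$, define

$$Q[y,g](\tau):=\int\chi(t)\chi(t+\tau)\,\langle y(t),g(t+\tau)\rangle\,dt .$$

We have $\chi\lambda\in L^2$ and $\chi x,\chi p\in H^1$. Plancherel's theorem gives $Q[x_i,\lambda_i]\in\mathcal A_1$ and $Q[x_i,p_i]\in\mathcal A_2$.

*Step 1: the pricing rule.* We have

$$\big(k_j*Q[x_i,\lambda_i]-Q[x_i,p_i]\big)(\tau)=\int\langle\chi(t)x_i(t),E_i(t+\tau)\rangle\,dt,$$

where $E_i:=k_j*(\chi\lambda_i)-\chi\,(k_j*\lambda_i)$. Its derivative is

$$\dot E_i=dk_j*(\chi\lambda_i)-\chi\,(dk_j*\lambda_i)-\dot\chi\,p_i .$$

Since $\|\chi(\cdot-u)-\chi\|_1\le|u|\,\|\dot\chi\|_1$, the moment conditions in Definition 1 give $\|E_i\|_1+\|\dot E_i\|_1=O(1)$. Placing at most one derivative on each factor shows that the difference above is $O(1)$ in $C_b^2$. Applying $\mathcal M_j$, using (8), and summing over users yields

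$$\mathcal M_0\,Q[x,\lambda]+\sum_i\mathcal M_{j(i)}\,Q[x_i,-p_i]=O(1).\tag{10}$$

*Step 2: convexity.* Let $(\phi,y,g)$ be either $(J,x,\lambda)$ or $(f_i,x_i,-p_i)$, so that $g(t)\in\partial\phi(y(t))$ for a.e. $t\ge0$. The functions $A:=\phi(y)$ and $B:=\langle y,g\rangle-\phi(y)$ are nonnegative there. They are bounded because their sum is. The subgradient inequality gives

$$\Delta(t,t'):=A(t)+B(t')-\langle y(t),g(t')\rangle\ge0 .$$

Thus $Q[y,g]=\Phi-D$, where

$$\Phi(\tau)=\int\chi(t)\big[A(t)\chi(t+\tau)+B(t)\chi(t-\tau)\big]dt,\qquad D(\tau)=\int\chi(t)\chi(t+\tau)\,\Delta(t,t+\tau)\,dt .$$

Here $D\ge0=D(0)$. The function $\Phi$ is in $C_c^\infty$, with $\Phi',\Phi''=O(1)$ and

$$\Phi(\tau)-\Phi(0)\le\int\chi(1-\chi)(A+B)\,dt=O(1).$$

By (4), every fixed multiplier satisfies $\mathcal M\Phi\ge c\,\Phi(0)-O(1)$, where $\Phi(0)\ge0$.

For the network, $\Delta=\Delta_J$, and (9) gives

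$$\mathcal M_0\,Q[x,\lambda]\ge\int D(-\tau)\,\nu_0(d\tau)-O(1).$$

For a user, $D\in\mathcal A_2$ and $D'(0)=0$, so (4) gives

$$\mathcal M_j\,Q[x_i,-p_i]\ge c_j\Phi(0)+a_jD''(0)+\int D(-\tau)\,\nu_j(d\tau)-O(1).$$

In this case strong convexity gives $\Phi(0)\ge m\int\chi^2|x_i|^2$ and $\Delta(t,t')\ge\frac m2|x_i(t)-x_i(t')|^2$. Fatou's lemma then gives $D''(0)\ge m\int\chi^2|\dot x_i|^2$. Insert these bounds in (10) and let $L\to\infty$. ∎

The user terms in Lemma 6 can all be absent, as happens for a moving average. The last step therefore needs an invariance argument.

**Lemma 7 (Convergence).** *Condition (d) implies (a).*

*Proof.* Take any times $t_l\to\infty$. By Lemma 1, a subsequence of the shifts of the solution by $t_l$ converges to a triple $(\bar\lambda,\bar p,\bar x)$ that satisfies (3) a.e. on $\mathbb R$. It suffices to show that $\bar x\equiv x^\star$.

The integrands in Lemma 6 are nonnegative, and $\Delta_J$ is affine in $\lambda$, so it passes to the weak-star limit. For a user $i$ of type $j$ we obtain:

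1. If $c_j>0$ or $a_j>0$, then $\bar x_i$ is constant.
2. For $\nu_j$-a.e. $\tau$, the function $\bar x_i$ has period $\tau$. Hence $-\bar p_i(t-\tau)\in\partial f_i(\bar x_i(t))$.
3. For $\nu_0$-a.e. $\tau$, the limit of $\Delta_J(t,t-\tau)$ vanishes for a.e. $t$. Hence $\bar\lambda(t-\tau)\in\partial J(\bar x(t))$.

If $\nu_j$ has infinite mass, then $\bar x_i$ has arbitrarily small periods and is constant. The *remaining* types have symbols

$$M_j=\mathrm i\beta_j\omega+\int(1-e^{-\mathrm i\omega\tau})\,\nu_j(d\tau),$$

with $\beta_j\in\mathbb R$ and finite mass $\|\nu_j\|$.

Suppose such a type exists. Then $M_0=K_jM_j$ is bounded and vanishes at zero, so $a_0=c_0=0$. Averaging $\operatorname{Re}M_0$ over long frequency intervals and using Fatou's lemma shows that $\nu_0$ is finite. Boundedness then excludes a linear term, so $M_0=\int(1-e^{-\mathrm i\omega\tau})\,d\nu_0$ with $\nu_0\neq0$.

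For each remaining type, (6) is now an identity of finite measures, with $\delta_0$ the unit mass at zero:

$$\|\nu_0\|\,\delta_0-\nu_0=\beta_j\,dk_j+\big(\|\nu_j\|k_j-\nu_j*k_j\big)\,dt .$$

Comparing atoms at zero gives $\beta_jk_j(0)=\|\nu_0\|$, so $\beta_j>0$ by Lemma 5. Convolving with $\bar\lambda_i$ gives, for a.e. $t$,

$$\int\big(\bar\lambda_i(t)-\bar\lambda_i(t-\tau)\big)\,d\nu_0=\beta_j\dot{\bar p}_i(t)+\int\big(\bar p_i(t)-\bar p_i(t-\tau)\big)\,d\nu_j .\tag{11}$$

If $\phi$ is convex and both $y$ and $\phi\circ y$ are differentiable at $t$, then $\langle g,\dot y(t)\rangle=(\phi\circ y)'(t)$ for every $g\in\partial\phi(y(t))$. This holds because $\phi\circ y-\langle g,y\rangle$ is minimal at $t$. It applies a.e. to $J\circ\bar x$ and $f_i\circ\bar x_i$, which are Lipschitz because they have bounded subgradients along Lipschitz curves.

Take the inner product of (11) with $\dot{\bar x}_i(t)$ and sum over the users of the remaining types. All other users have $\dot{\bar x}_i=0$, so the sum on the left may be extended to all users. By items 2 and 3, both integral terms vanish. Using (2),

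$$0=\sum_i\beta_{j(i)}\langle\dot{\bar p}_i,\dot{\bar x}_i\rangle\le-m\sum_i\beta_{j(i)}|\dot{\bar x}_i|^2,$$

where the sums run over the users of the remaining types. Hence $\bar x$ is constant in every case.

Finally, the average of $\bar\lambda$ over $[0,L]$ lies in $\partial J(\bar x)$, and that of $-\bar p_i$ lies in $\partial f_i(\bar x_i)$. Since $\int k_j=1$, the averages of $\bar\lambda$ and $\bar p$ differ by $o(1)$ as $L\to\infty$. A common cluster point satisfies the optimality condition of (1), so $\bar x=x^\star$. ∎

Condition (a) clearly implies (b). Lemmas 3, 4 and 7 give (b) ⇒ (c) ⇒ (d) ⇒ (a), and Lemma 3 also gives the uniqueness of the LMPs. This proves Theorem 1.

## V. ANALYTICAL ILLUSTRATIONS

We now apply the criterion to specific rules, writing $s=\mathrm i\omega$.

**Corollary 1 (Convergent families).** *The following are universally convergent:*

*(i) any single kernel that is nonincreasing on $[0,\infty)$, such as a moving average;*

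*(ii) any finite family in which each kernel is a finite convex combination of exponentials $T^{-1}e^{-t/T}$.*

*Proof.* (i) Let $\nu=-dk$ on $(0,\infty)$. Then $sK=\int(1-e^{-s\tau})\,d\nu$ is a symbol. Take $M_0=sK$ and $M_1=s$.

(ii) As a function of real $s$, each $K_j$ has negative derivative between its poles. Its zeros $-\zeta_l<0$ interlace with the poles, and $1/K_j$ has negative residues there. Hence

$$1/K_j=1+bs+\sum_l\gamma_l\frac{s}{s+\zeta_l},\qquad\gamma_l>0 .$$

Each fraction is a symbol by (i). Take $M_0=1$ and $M_j=1/K_j$. ∎

Kernels of these two kinds are classical in the theory of Volterra equations with one monotone nonlinearity [18], [19]. Either part recovers the convergence result of [1] for strongly convex users.

We next remove the separation of timescales assumed in [1]. Let the posted tariff be

$$\pi_i=\theta\lambda_i+(1-\theta)z_i,\qquad\dot z_i=\lambda_i-z_i,$$

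where $\theta\in[0,1]$ is the share of the real-time LMP that is passed through. The rule of [1] is $\theta=0$. A user of type $j$ perceives the tariff with a lag $T_j>0$, so that $T_j\dot p_i=\pi_i-p_i$. For smooth $f_i$, this means that the user solves its own problem by Newton's flow at speed $1/T_j$. The resulting kernels have

$$K_j=\frac{1+\theta s}{(1+s)(1+T_js)} .\tag{12}$$

**Corollary 2 (Delays and lags).** *A family that contains a kernel with a positive pure delay is not universally convergent. With $\bar T=\max_jT_j$, the family (12) is universally convergent if and only if*

$$\theta\ge\frac{\bar T}{1+\bar T}.$$

*In particular, exponential smoothing alone fails for every positive lag.*

*Proof.* A delayed kernel has $k(0)=0$, which violates Lemma 5.

Let $\bar k$ be the kernel with lag $\bar T$, and $\bar K$ its frequency response. Its right derivative at zero is $[\bar T-\theta(1+\bar T)]/\bar T^2$. Below the threshold this is positive, which again violates Lemma 5.

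At or above the threshold, $\bar k'(0+)\le0$. The function $\bar k'$ solves a second-order linear equation with real characteristic roots, so it has at most one zero on $[0,\infty)$. If it were positive somewhere, it would stay positive afterward. This is impossible because $\bar k\ge0$ and $\bar k(\infty)=0$. So $\bar k$ is nonincreasing, and $M_0=s\bar K$ is a symbol. Condition (6) holds with the symbols

$$M_j=\frac{s(1+T_js)}{1+\bar Ts}=\frac{T_j}{\bar T}\,s+\Big(1-\frac{T_j}{\bar T}\Big)\frac{s}{1+\bar Ts}.\qquad∎$$

Exponential rules can be mixed freely by Corollary 1. The moving average behaves in the opposite way.

**Corollary 3 (A moving average tolerates no other average).** *Let $k_1=W^{-1}\mathbf 1_{[0,W)}$, and let $k_2\ne k_1$ be any nonnegative kernel. Then $\{k_1,k_2\}$ is not universally convergent.*

*Proof.* Suppose (6) holds. We will show that $k_2=k_1$.

A symbol that vanishes at some $\omega_0\neq0$ has period $\omega_0$, because (5) then forces every $\mu_h$ to be supported on $(2\pi/\omega_0)\mathbb Z$. Since $K_1=(1-e^{-sW})/(sW)$, the symbol $M_0$ has period $2\pi/W$. So does $M_1(\omega)/\omega=\mathrm iWM_0/(1-e^{-sW})$, away from the zeros of the denominator.

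The real part of this periodic function is nonnegative for $\omega>0$ and nonpositive for $\omega<0$, so it vanishes. Hence $M_1$ is a multiple of $s$. After a positive scaling,

$$K_2M_2=M_0=1-e^{-sW}.\tag{13}$$

The symbol $M_2$ has no zero other than $\omega=0$. Otherwise it would be periodic and bounded, and the left side of (13) would tend to zero at infinity. Therefore $K_2(2\pi l/W)=0$ for all integers $l\ne0$, which means

$$\sum_{l\in\mathbb Z}k_2(t-lW)=1/W\quad\text{a.e.}\tag{14}$$

Put $U(t):=\sum_{l\ge0}k_2(t-lW)$. Then $0\le U\le1/W$ a.e., and $U=0$ for $t<0$.

Let $\mu_h$ be the probability measures associated with $M_2$, and let $G_h:=\int_0^h\mu_u\,du$. Multiplying (13) by $\int_0^he^{-uM_2}du$ gives the identity of measures

$$k_2-\mu_h*k_2=G_h-G_h(\cdot-W).$$

Summing its shifts by $0,W,2W,\dots$ gives $U-\mu_h*U=G_h$.

Thus $G_h\le U$, so the Lévy process spends no time below zero and is nondecreasing. Its expected time in $[0,t]$ is finite, so $\mu_h([0,t])\to0$ and $\mu_h*U\to0$ as $h\to\infty$. It follows that $U$ is the density of its expected occupation measure.

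By the strong Markov property, the expected time spent in any interval of length $W$ is at most that spent in $[0,W]$. For every $l\ge1$,

$$\int_0^{lW}k_2=\int_{(l-1)W}^{lW}U\le\int_0^WU=\int_0^Wk_2 .$$

Hence $k_2$ vanishes beyond $W$, and (14) gives $k_2=k_1$. ∎

For example, a weekly rolling average reaches the optimum on every DC network, and so does a monthly one. If some buses use one and some use the other, there is a DC network on which demand oscillates forever.

**Remark 2 (Small-signal analysis misses these failures).** Consider nonincreasing kernels, or the kernels (12) with $\theta=0$, and regard $K$ as a Laplace transform on $\operatorname{Re}s\ge0$. It is positive for real $s$. For $\operatorname{Im}s>0$, either $\operatorname{Im}K<0$ or $K=0$. For nonincreasing kernels this follows from the formula in Corollary 1(i), applied to $k(t)e^{-t\operatorname{Re}s}$.

Take any linear model $x_i=-d_ip_i$, $\lambda=Hx$, with $d_i>0$ and $H\succeq0$. A mode $e^{st}$ with $\operatorname{Re}s\ge0$ would satisfy

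$$0\le\bar x^{\mathsf T}Hx=-\sum_i d_i\,\overline{K_{j(i)}(s)}\,|\lambda_i|^2,$$

where bars denote complex conjugates. This forces $x=0$ and $\lambda=0$. So no linearization has a mode in the closed right half-plane, although Corollaries 2 and 3 give oscillating networks for such kernels.

## VI. CONCLUSIONS AND OUTLOOK

For continuous-time pricing by a finite family of kernels, convergence to the social optimum with all strongly convex users and all convex Lipschitz system costs is equivalent to the absence of an inversion. DC networks with two generators and scalar users already exhibit every failure. The criterion identifies which tariffs can share a network, and it gives the exact real-time pass-through needed when users perceive prices with first-order lags.

Several questions remain. First, the oscillating networks are meshed, may be large, and are tailored to the kernels. We do not show that their periodic solutions attract nearby ones, nor do we bound their amplitude from below. A weaker condition may suffice on radial networks. Second, the criterion gives convergence without a rate. Third, nonlinear tariffs such as price caps, strategic users, and nonconvex AC dispatch costs lie outside the model.
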